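\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\ux}{\underline{x}}

\title{A change-of-measure approach to the optimal\\ capacity remuneration contract}
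\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Alasseur, Farhat and Saguan on capacity
remuneration. In their model, two parties with exponential utilities and bounded running
payoffs contract on a diffusion whose drift is driven by a hidden bounded effort. Every
admissible contract is then revealing. Moreover, an optimal contract is explicit if the
consumer's equation has a bounded classical solution whose feedback control is admissible.
We obtain the first statement by evaluating one pathwise identity at two efforts, with no
dynamic programming and no theory of backward SDEs. This step needs only that the producer's
value be finite and attained. The accompanying moment estimate and the second statement
follow from Doob's inequality and It\^o's formula, under the original assumptions.

\medskip
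\noindent\textbf{Key words.} Capacity remuneration mechanism, principal--agent problem,
revealing contracts, Girsanov's theorem.
\end{abstract}

\section{Introduction}

An electricity system needs plants that run only during rare peaks of demand, and spot
revenues may not pay for them. A capacity remuneration mechanism supplies the missing income.
Its design is a problem of moral hazard, because consumers see the available capacity but not
the investment behind it.

In \cite{AFS}, Alasseur, Farhat and Saguan model this situation in continuous time, with the
consumer as principal and the producer as agent. Their main result has three parts. A
\emph{revealing} contract comes with a recommended effort, which the producer follows
\cite[Proposition 2.5]{AFS}. Every admissible contract is revealing
\cite[Proposition 2.6]{AFS}. Finally, under smoothness and admissibility assumptions, a
semilinear equation yields an optimal contract
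\cite[Proposition 5.6 and Corollary 2.7]{AFS}. The second part is the difficult one. It is
proved there by dynamic programming, following \cite{EP,EMRT}.

Such representations of contracts go back to Holmstr\"om and Milgrom \cite{HM} and to
Sch\"attler and Sung \cite{SS}. In \cite{San}, Sannikov represents the utility of a given
effort by a stochastic integral, and shows that the effort is optimal exactly when it
maximizes a Hamiltonian. In \cite{CPT}, Cvitani\'c, Possama\"i and Touzi prove a general
reduction theorem, which for drift control rests on the well-posedness of backward SDEs
(BSDEs) \cite{PP,BDHPS}. Recent treatments in continuous time keep this ingredient. Chiusolo
and Hubert \cite{CH} use it to avoid second-order BSDEs in volatility control. Huang and
Touzi \cite{HT} start from the reduction of \cite{CPT} and describe the principal's value by
a further BSDE. Ekren and Nadtochiy \cite{EN} do without BSDEs in discrete time, by dynamic
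programming.

In this note, we prove all three parts of the result of \cite{AFS} from textbook stochastic
calculus. We regard the producer's normalized terminal utility under an optimal effort as a
probability density, and write it as a stochastic exponential. Changing the effort only adds
a bounded term to the integrand, so the exponential remains a density. This gives an exact
formula for the utility of every other effort, and the representation can be read from it.

The closest earlier argument is \cite[Propositions 1 and 2]{San}. The plan of starting from a
given effort and testing it against a maximizer of the Hamiltonian is Sannikov's. For
contracts already known to be revealing, our identity is the usual computation behind the
martingale optimality principle \cite{HIM,AV}, and our proof of the first part is essentially
that of \cite{AFS}. Absorbing an exponential into the measure is also familiar from
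risk-sensitive control \cite{KN}. Our contribution is to apply the identity to an arbitrary
contract and to combine it with Lemma \ref{lem:density}. The representation then requires no
estimate at all.

Section 2 recalls the model and states the results. Section 3 compares the argument with
earlier ones, and Section 4 concludes. Complete proofs are in the Appendix. They use no
result of \cite{AFS}.

\section{The model}

The model is that of \cite{AFS}, up to notation.

\subsection{State variables and control}

Fix $T>0$. The state $X=(X^C,X^D)$ consists of the capacity and the demand. It takes values
in $\mathcal O:=(0,\infty)^2$ and starts from a given $x_0$. Under a reference probability
$\Pb^0$,
\[
dX^C_t=\sigma^CX^C_t\,dW^C_t,\qquad
d\log X^D_t=\mu^D(m^D-\log X^D_t)\,dt+\sigma^D\,dW^D_t,
\]
where $W=(W^C,W^D)$ is a standard Brownian motion, $\sigma^C,\sigma^D,\mu^D>0$ and
$m^D\in\R$. The processes $X$ and $W$ generate the same completed filtration
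$\F=(\Fc_t)_{t\le T}$. We write $\Hb$ for the set of predictable $\R^2$-valued processes
$\phi$ with $\int_0^T|\phi_t|^2dt<\infty$ a.s.

An \emph{effort} is a predictable process $\alpha$ with values in a compact interval
$[\alpha_{\min},\alpha_{\max}]$ containing $0$. Efforts that agree $dt\otimes d\Pb^0$-a.e.\
are identified, and $\Uc$ is the set of efforts. Put $\lambda(a):=(a/\sigma^C,0)$ and, for
$\phi\in\Hb$,
\[
W^\alpha_t:=W_t-\int_0^t\lambda(\alpha_r)\,dr,\qquad
\Ec^\alpha_t(\phi):=\exp\Big(\int_0^t\phi_r\cdot dW^\alpha_r-\frac12\int_0^t|\phi_r|^2dr\Big).
\]
The effort $\alpha$ induces the equivalent probability
$d\Pb^\alpha:=\Ec^0_T(\lambda(\alpha))\,d\Pb^0$, with expectation $\E^\alpha$. Under
$\Pb^\alpha$, the process $W^\alpha$ is a Brownian motion and
\begin{equation}\label{eq:X}
dX_t=\mu(X_t,\alpha_t)\,dt+\sigma(X_t)\,dW^\alpha_t,
\end{equation}
where
\[
\mu(x,a):=\Big(ax^C,\ \big(\mu^D(m^D-\log x^D)+\tfrac12(\sigma^D)^2\big)x^D\Big),\qquad
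\sigma(x):=\operatorname{diag}(\sigma^Cx^C,\sigma^Dx^D).
\]

\subsection{Producer's problem}

Let $\ux$ denote $x$ truncated componentwise at a level $x_\infty>0$. The spot revenue and
the producer's cost per unit of time are
\begin{align*}
s(x)&:=\beta_0e^{-\beta_1(\ux^C-\ux^D)}\,(\ux^C\wedge\ux^D),\\
c^A(x,a)&:=c_1\ux^C+c_2(\ux^C\wedge\ux^D)+\kappa_1a\ux^C+\tfrac{\kappa_2}{2}(a\ux^C)^2,
\end{align*}
with positive constants. Set
\[
S_T:=\int_0^Ts(X_r)\,dr,\qquad F^\alpha_t:=\int_0^t\big(s(X_r)-c^A(X_r,\alpha_r)\big)dr .
\]
Because of the truncation, $|F^\alpha_t|\le B$ for a constant $B$ independent of $\alpha$ and
$t$.

A \emph{contract} is a real $\Fc_T$-measurable random variable $\xi$. With
$U_A(w):=-e^{-\eta_Aw}$ and $\eta_A>0$, the producer's criterion and value are
\[
J^A_0(\xi,\alpha):=\E^\alpha\big[U_A(\xi+F^\alpha_T)\big]\in[-\infty,0),\qquad
V^A_0(\xi):=\sup_{\alpha\in\Uc}J^A_0(\xi,\alpha).
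\]
The set of efforts attaining the supremum is $\Uc^\star(\xi)$.

\subsection{Consumer's problem}

The consumer has utility $U_P(w):=-e^{-\eta_Pw}$ and the bounded running reward
$c^P(x):=\theta(\ux^C\wedge\ux^D)-k(\ux^D-\ux^C)^+$, where $\eta_P,\theta,k>0$. Let $\Rc$ be
the producer's reservation level. As in \cite{AFS}, the set $\Xi$ of \emph{admissible}
contracts consists of those $\xi$ for which $V^A_0(\xi)\ge U_A(\Rc)$,
$\Uc^\star(\xi)\neq\emptyset$, and
\begin{equation}\label{eq:moment}
\sup_{\alpha\in\Uc}\E^\alpha\big[e^{(\eta_A\vee\eta_P)(1+\delta)|\xi|}\big]<\infty
\quad\text{for some }\delta>0.
\end{equation}
The consumer's value is
\[
V^P_0:=\sup_{\xi\in\Xi}\ \sup_{\alpha\in\Uc^\star(\xi)}J^P_0(\xi,\alpha),\qquad
J^P_0(\xi,\alpha):=\E^\alpha\Big[U_P\Big(-\xi-S_T+\int_0^Tc^P(X_t)\,dt\Big)\Big].
\]

\subsection{Optimal contract and capacity payment}

For $x\in\mathcal O$ and $z\in\R^2$, define
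\[
h(x,z,a):=z\cdot\mu(x,a)+s(x)-c^A(x,a)-\frac{\eta_A}{2}|\sigma(x)z|^2,\qquad
H(x,z):=\max_{a\in[\alpha_{\min},\alpha_{\max}]}h(x,z,a).
\]
Since $h$ is a strictly concave quadratic in $a$, its only maximizer is
\begin{equation}\label{eq:ahat}
\ha(x,z):=\alpha_{\min}\vee\frac{z^Cx^C-\kappa_1\ux^C}{\kappa_2(\ux^C)^2}\wedge\alpha_{\max}.
\end{equation}
For $y\in\R$, $Z\in\Hb$ and $\alpha\in\Uc$, let
\[
Y^{y,Z}_t:=y+\int_0^tZ_r\cdot dX_r-\int_0^tH(X_r,Z_r)\,dr,\qquad
M^{\alpha,Z}_t:=\Ec^\alpha_t\big(-\eta_A\sigma(X)Z\big).
\]
The \emph{recommended effort} is $\ha^Z_t:=\ha(X_t,Z_t)$. We use the two classes
\[
\Vc_0:=\big\{Z\in\Hb:\ \E^\alpha[M^{\alpha,Z}_T]=1\text{ for all }\alpha\in\Uc\big\},\qquad
\Vc:=\big\{Z\in\Vc_0:\ Y^{0,Z}_T\text{ satisfies \eqref{eq:moment}}\big\}.
\]
The class $\Vc$ is the one of \cite{AFS}, and the \emph{revealing contracts} form the set
$\Zc:=\{Y^{y,Z}_T:(y,Z)\in\R\times\Vc\}\cap\Xi$.

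\begin{Proposition}\label{prop:response}
Let $(y,Z)\in\R\times\Vc_0$. Then $V^A_0(Y^{y,Z}_T)=U_A(y)$ and
$\Uc^\star(Y^{y,Z}_T)=\{\ha^Z\}$.
\end{Proposition}

\noindent See Appendix \ref{app:response} for the proof. The converse is the central
statement.

\begin{Proposition}\label{prop:rep}
{\rm(i)} If a contract $\xi$ satisfies $V^A_0(\xi)>-\infty$ and
$\Uc^\star(\xi)\neq\emptyset$, then $\xi=Y^{y,Z}_T$ for some $(y,Z)\in\R\times\Vc_0$.

\noindent{\rm(ii)} If $(y,Z)\in\R\times\Vc_0$ and $Y^{y,Z}_T$ satisfies \eqref{eq:moment},
then, with the same $\delta$,
\begin{equation}\label{eq:sup}
\E^{\ha^Z}\Big[e^{(\eta_A\vee\eta_P)(1+\delta)\sup_{t\le T}|Y^{y,Z}_t|}\Big]<\infty .
\end{equation}
{\rm(iii)} We have $\Xi=\Zc=\{Y^{y,Z}_T:\ y\ge\Rc,\ Z\in\Vc\}$, and
\begin{equation}\label{eq:reduced}
V^P_0=\sup_{y\ge\Rc}\ \sup_{Z\in\Vc}J^P_0\big(Y^{y,Z}_T,\ha^Z\big).
\end{equation}
\end{Proposition}

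\noindent See Appendix \ref{app:rep} for the proof.

We turn to the consumer. For $p\in\R^2$ and a symmetric $2\times2$ matrix $\gamma$, set
\begin{align*}
\bar g(x,p,\gamma,z):={}&\mu\big(x,\ha(x,z)\big)\cdot p
+\tfrac12\operatorname{Tr}\big(\sigma(x)^2\gamma\big)+c^P(x)-c^A\big(x,\ha(x,z)\big)\\
&-\frac{\eta_A}{2}|\sigma(x)z|^2-\frac{\eta_P}{2}|\sigma(x)(p-z)|^2,
\end{align*}
and $\bar G(x,p,\gamma):=\max_{z\in\R^2}\bar g(x,p,\gamma,z)$. Let $\hat z(x,p)$ be any Borel
maximizer; one is computed in Appendix \ref{app:zhat}. The consumer's equation is
\begin{equation}\label{eq:pde}
\partial_tu+\bar G(x,Du,D^2u)=0\ \text{ on }[0,T)\times\mathcal O,\qquad u(T,\cdot)=0 .
\end{equation}

\begin{Proposition}[Verification]\label{prop:verif}
Suppose that $u\in C^{1,2}([0,T]\times\mathcal O)$ is a bounded solution of \eqref{eq:pde}.

\noindent{\rm(i)} We have $V^P_0\le U_P(u(0,x_0)-\Rc)$.

\noindent{\rm(ii)} If moreover $Z^\star_t:=\hat z(X_t,Du(t,X_t))$ belongs to $\Vc$, then
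equality holds and $\xi^\star:=Y^{\Rc,Z^\star}_T$ is an optimal contract.
\end{Proposition}

\begin{Corollary}\label{cor:decomp}
Under the assumptions of Proposition \ref{prop:verif}\,{\rm(ii)}, the producer responds to
$\xi^\star$ with the effort $\alpha^\star:=\ha^{Z^\star}$, and
\[
\xi^\star+S_T=\Rc+\int_0^Tc^A(X_t,\alpha^\star_t)\,dt
+\int_0^T\sigma(X_t)Z^\star_t\cdot dW^{\alpha^\star}_t
+\frac{\eta_A}{2}\int_0^T|\sigma(X_t)Z^\star_t|^2dt .
\]
\end{Corollary}

\noindent Both are proved in Appendix \ref{app:consumer}. The four terms on the right are the
reservation level, the producer's costs, the shared risk and the premium for bearing it.

\section{Comparison with earlier proofs}

\paragraph{Dynamic programming.}
The proof of the representation in \cite{AFS} defines the continuation value as an essential
supremum, and establishes a lattice property and the dynamic programming principle. It then
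aggregates a supermartingale system and regularizes its paths before applying martingale
representation. For \eqref{eq:sup}, it refers to an a priori estimate from the BSDE
literature. Of these steps, we keep only martingale representation.

\paragraph{Backward SDEs.}
The route of \cite{CPT} solves a nonlinear BSDE and then verifies that the solution is the
agent's value. It is brief on the page, but it imports the $L^p$ existence theory, with its
fixed-point argument and a priori estimates. We solve no equation: $Z$ is the integrand of a
single explicit martingale. The BSDE route does give something more, namely the existence of
an optimal effort for every sufficiently integrable contract. The present theorem does not
need this, because that existence is part of the definition of $\Xi$.

\paragraph{Sannikov's argument.}
In \cite{San}, payoffs are additive, and deviations are examined through sub- and
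supermartingale properties of strategies that switch from one effort to another. In the
present model one must also show that $M^{\alpha,Z}$ is a true martingale for \emph{every}
effort $\alpha$, as the definition of $\Vc$ demands. (The proof in \cite{AFS} checks this at
the optimal effort.) One could do so by bounding the moments of $Y$ and transferring the
bounds between measures. Lemma \ref{lem:density} makes this unnecessary, and the identity
\eqref{eq:key} replaces the switching argument in both directions.

\section{Conclusion}

For bounded drift control with exponential utility, the producer's response and the
representation of contracts are two readings of the same identity. The representation holds
whenever the producer's value is finite and attained. The moment condition \eqref{eq:moment}
serves only for the estimate \eqref{eq:sup} and, through it, for the consumer's problem. As
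in \cite{AFS}, the existence of a bounded classical solution of \eqref{eq:pde} and the
condition $Z^\star\in\Vc$ remain hypotheses of the verification result.

\section{Appendix}

\subsection{Mathematical framework}

Besides It\^o's formula and Jensen's inequality, we use the following classical facts
\cite[Chapters II, IV, V and VIII]{RY}.
\begin{itemize}
\item[(a)] \emph{Martingale representation.} If $D>0$ is $\Fc_T$-measurable and $\E^0[D]=1$,
then $D=\Ec^0_T(\phi)$ for some $\phi\in\Hb$. Indeed, $D_t:=\E^0[D|\Fc_t]$ is strictly
positive and of the form $1+\int_0^t\zeta_r\cdot dW_r$, and we take $\phi_t=\zeta_t/D_t$.
\item[(b)] \emph{Girsanov and Novikov.} If $d\Q=\Ec^0_T(\phi)\,d\Pb^0$ is a probability, then
$W-\int_0^\cdot\phi_r\,dr$ is an $(\F,\Q)$-Brownian motion. The stochastic exponential of a
Brownian integral with bounded integrand has mean one.
\item[(c)] A positive local martingale on $[0,T]$ starting from $1$ is a martingale if its
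terminal mean is $1$, or if its supremum is integrable.
\item[(d)] \emph{Doob.} For a continuous martingale $N$ and $p>1$, we have
$\|\sup_{t\le T}|N_t|\|_p\le\frac{p}{p-1}\|N_T\|_p$.
\end{itemize}
All our measures are equivalent, so they share their null sets and stochastic integrals. Each
path of $X$ stays in a compact subset of $\mathcal O$, so $Z\in\Hb$ if and only if
$\sigma(X)Z\in\Hb$.

\subsection{A pathwise identity and a lemma on densities}

For $\alpha\in\Uc$ and $Z\in\Hb$, let
\[
K^{\alpha,Z}_t:=\int_0^t\big(H(X_r,Z_r)-h(X_r,Z_r,\alpha_r)\big)dr\ \ge0 .
\]
Since the maximizer \eqref{eq:ahat} is unique, $K^{\alpha,Z}_T=0$ a.s.\ if and only if
$\alpha=\ha^Z$. Substituting \eqref{eq:X} into the definition of $Y^{y,Z}$ gives
\begin{equation}\label{eq:decomp}
\begin{split}
Y^{y,Z}_t+F^\alpha_t
&=y-K^{\alpha,Z}_t+\int_0^t\sigma(X_r)Z_r\cdot dW^\alpha_r
+\frac{\eta_A}{2}\int_0^t|\sigma(X_r)Z_r|^2dr\\
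&=y-K^{\alpha,Z}_t-\frac1{\eta_A}\log M^{\alpha,Z}_t .
\end{split}
\end{equation}
Take $y=0$ and $t=T$, add $\xi-Y^{0,Z}_T$ to both sides, and apply $U_A$. For \emph{every}
contract $\xi$, we obtain
\begin{equation}\label{eq:key}
U_A\big(\xi+F^\alpha_T\big)=M^{\alpha,Z}_T\;U_A\big(\xi-Y^{0,Z}_T-K^{\alpha,Z}_T\big).
\end{equation}
The next lemma says that the factor $M^{\alpha,Z}_T$ can be prescribed at one effort, and
that it is then a density at all efforts.

\begin{Lemma}\label{lem:density}
Let $\nu\in\Uc$, and let $D>0$ be $\Fc_T$-measurable with $\E^\nu[D]=1$. Then
$D=M^{\nu,Z}_T$ for some $Z\in\Vc_0$.
\end{Lemma}

\begin{proof}
For $\phi,\psi\in\Hb$, expanding $|\phi+\psi|^2$ gives
\begin{equation}\label{eq:product}
\Ec^0_T(\phi+\psi)=\Ec^0_T(\phi)\,
\exp\Big(\int_0^T\psi_r\cdot(dW_r-\phi_r\,dr)-\frac12\int_0^T|\psi_r|^2dr\Big).
\end{equation}
In particular, for all $\alpha\in\Uc$ and $Z\in\Hb$,
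\begin{equation}\label{eq:LM}
\frac{d\Pb^\alpha}{d\Pb^0}\,M^{\alpha,Z}_T=\Ec^0_T\big(\lambda(\alpha)-\eta_A\sigma(X)Z\big).
\end{equation}
Let $d\Q:=D\,d\Pb^\nu$. By (a), $d\Q/d\Pb^0=\Ec^0_T(\phi)$ for some $\phi\in\Hb$. Define
$Z\in\Hb$ by $\phi=\lambda(\nu)-\eta_A\sigma(X)Z$. Then $M^{\nu,Z}_T=D$ by \eqref{eq:LM}.

For any $\alpha\in\Uc$, the process $\psi:=\lambda(\alpha)-\lambda(\nu)$ is bounded. Hence
\eqref{eq:LM}, \eqref{eq:product} and (b) give
\[
\E^\alpha\big[M^{\alpha,Z}_T\big]=\E^0\big[\Ec^0_T(\phi+\psi)\big]
=\E^{\Q}\Big[e^{\int_0^T\psi_r\cdot(dW_r-\phi_r dr)-\frac12\int_0^T|\psi_r|^2dr}\Big]=1.
\qedhere
\]
\end{proof}

\subsection{Solving the producer's problem: proof of Proposition \ref{prop:response}}
\label{app:response}

Take $\xi=Y^{y,Z}_T=y+Y^{0,Z}_T$ in \eqref{eq:key}. Since $M^{\alpha,Z}_T$ is a strictly
positive density under $\Pb^\alpha$,
\[
J^A_0(\xi,\alpha)=\E^\alpha\big[M^{\alpha,Z}_T\,U_A(y-K^{\alpha,Z}_T)\big]\le U_A(y).
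\]
Equality holds if and only if $K^{\alpha,Z}_T=0$ a.s., that is, $\alpha=\ha^Z$. \qed

\subsection{Proof of Proposition \ref{prop:rep}}\label{app:rep}

(i) Pick $\nu\in\Uc^\star(\xi)$, and define $y\in\R$ by $U_A(y)=J^A_0(\xi,\nu)$. Lemma
\ref{lem:density} provides $Z\in\Vc_0$ with $M^{\nu,Z}_T=U_A(\xi+F^\nu_T)/U_A(y)$. At the
effort $\nu$, the identity \eqref{eq:key} therefore says that
\[
\xi-Y^{0,Z}_T=y+K^{\nu,Z}_T .
\]
At the effort $\ha:=\ha^Z$, for which $K^{\ha,Z}=0$, the same identity and the optimality of
$\nu$ give
\[
\E^{\ha}\big[M^{\ha,Z}_T\,U_A(y+K^{\nu,Z}_T)\big]=J^A_0(\xi,\ha)\le U_A(y).
\]
Here $M^{\ha,Z}_T$ is a strictly positive density, $K^{\nu,Z}_T\ge0$, and $U_A$ is strictly
increasing. Thus $K^{\nu,Z}_T=0$ a.s., and $\xi=Y^{y,Z}_T$.

\medskip
\noindent(ii) Write $\ha:=\ha^Z$, $A:=Y^{y,Z}+F^{\ha}$ and
$q:=(\eta_A\vee\eta_P)(1+\delta)$. By \eqref{eq:decomp} and (c), the process
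$e^{-\eta_AA}=e^{-\eta_Ay}M^{\ha,Z}$ is a $\Pb^{\ha}$-martingale. The function
$n\mapsto n\vee n^{-1}$ is convex on $(0,\infty)$, so Jensen's inequality gives
\[
e^{\eta_A|A_t|}\le\E^{\ha}\big[e^{\eta_A|A_T|}\,\big|\,\Fc_t\big].
\]
By \eqref{eq:moment} and $|F^{\ha}|\le B$, we have $e^{\eta_A|A_T|}\in L^p(\Pb^{\ha})$ for
$p:=q/\eta_A>1$. Doob's inequality yields $\E^{\ha}[e^{q\sup_t|A_t|}]<\infty$. Since
$|Y^{y,Z}|\le|A|+B$, this proves \eqref{eq:sup}.

\medskip
\noindent(iii) Adding a constant to a contract does not affect \eqref{eq:moment}. So, for
$(y,Z)\in\R\times\Vc_0$, Proposition \ref{prop:response} shows that $Y^{y,Z}_T\in\Xi$ if and
only if $y\ge\Rc$ and $Z\in\Vc$. By (i), every element of $\Xi$ has this form. This proves
the equality of the three sets. Formula \eqref{eq:reduced} follows because $\ha^Z$ is the
only optimal response to $Y^{y,Z}_T$. \qed

\subsection{Solving the consumer's problem: proof of Proposition \ref{prop:verif} and
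Corollary \ref{cor:decomp}}\label{app:consumer}

Fix $(y,Z)\in\R\times\Vc$, and write $Y:=Y^{y,Z}$ and $\ha:=\ha^Z$. With the derivatives of
$u$ evaluated along $X$, set
\begin{gather*}
\Pi_t:=u(t,X_t)-Y_t+\int_0^t(c^P-s)(X_r)\,dr,\qquad \psi:=\sigma(X)(Du-Z),\\
\Lambda_t:=\int_0^t\big(\bar G(X_r,Du,D^2u)-\bar g(X_r,Du,D^2u,Z_r)\big)dr\ \ge0 .
\end{gather*}
It\^o's formula for $u$, together with \eqref{eq:decomp} at the effort $\ha$, gives
\[
d\Pi_t=\Big(\partial_tu+\bar g(X_t,Du,D^2u,Z_t)+\frac{\eta_P}{2}|\psi_t|^2\Big)dt
+\psi_t\cdot dW^{\ha}_t .
\]
By \eqref{eq:pde}, this integrates to the analogue of \eqref{eq:decomp}:
\[
\Pi_t=u(0,x_0)-y-\Lambda_t-\frac1{\eta_P}\log N_t,\qquad N:=\Ec^{\ha}(-\eta_P\psi).
\]
As $\Lambda\ge0$ and $u$, $c^P$, $s$ are bounded, it follows that $N_t\le Ce^{\eta_PY_t}$ for
a constant $C$. Then \eqref{eq:sup} and (c) give $\E^{\ha}[N_T]=1$. Since $u(T,\cdot)=0$, the
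variable $\Pi_T$ is the consumer's terminal gain, and therefore
\begin{equation}\label{eq:JP}
J^P_0(Y_T,\ha)=\E^{\ha}\big[N_T\,U_P(u(0,x_0)-y-\Lambda_T)\big]\le U_P\big(u(0,x_0)-y\big).
\end{equation}
With \eqref{eq:reduced}, this proves (i).

If $Z^\star\in\Vc$, then $\xi^\star\in\Xi$ by Proposition \ref{prop:rep}\,(iii). For
$(y,Z)=(\Rc,Z^\star)$ we have $\Lambda=0$, so \eqref{eq:JP} is an equality. This proves (ii).
The corollary follows from Proposition \ref{prop:response} and the first line of
\eqref{eq:decomp}, taken at $(y,Z,\alpha)=(\Rc,Z^\star,\alpha^\star)$ and $t=T$. \qed

\begin{Remark}
In \cite{AFS}, the verification result is phrased in terms of $v(t,x,y):=U_P(u(t,x)-y)$. We
did not need this function, but the two properties stated there follow at once. Let
$\mathcal L^z$ be the generator of $(X,Y)$ under the control $z$ and the recommended effort.
The chain rule gives
\[
\partial_tv+\mathcal L^zv+\eta_P(s-c^P)v=-\eta_Pv\,\big(\partial_tu+\bar g(x,Du,D^2u,z)\big).
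\]
As $v<0$, the supremum over $z$ vanishes, which is the Hamilton--Jacobi--Bellman equation in
the variables $(x,y)$. Next, apply \eqref{eq:JP} to the model started at $(t,x)$, with $y=0$
and $Z=0$. The consumer's gain is then $\int_t^T(c^P-c^A)\,dr\ge-C(T-t)$, where
$C:=\sup|c^P-c^A|$. Hence $u(t,x)\ge-C(T-t)$, which is the growth bound
$|v(t,x,y)|\le e^{\eta_Py+\eta_PC(T-t)}$.
\end{Remark}

\subsection{Computation of the maximizer}\label{app:zhat}

Fix $(x,p)$. Let $I$ be the compact interval of those $z^C$ for which the fraction in
\eqref{eq:ahat} lies in $[\alpha_{\min},\alpha_{\max}]$, and let $\pi$ be the projection onto
$I$. Put
\[
\rho:=\frac{\eta_P}{\eta_A+\eta_P},\qquad
w_1:=\frac1{\kappa_2}\Big(\frac{x^C}{\ux^C}\Big)^2,\qquad
w_2:=(\eta_A+\eta_P)(\sigma^Cx^C)^2 .
\]
Completing squares shows that, up to terms free of $z$, the function $-2\bar g$ equals
\[
\Phi(z^C)+(\eta_A+\eta_P)(\sigma^Dx^D)^2(z^D-\rho p^D)^2,\qquad
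\Phi(\zeta):=w_1\big(\pi(\zeta)-p^C\big)^2+w_2\big(\zeta-\rho p^C\big)^2 .
\]
Thus $\hat z^D=\rho p^D$. The function $\Phi$ is continuous and coercive. Outside $I$ the map
$\pi$ is locally constant, so a minimizer there can only be $\rho p^C$. On $I$, the minimum
is attained at $\pi(\zeta^\circ)$, where
\[
\zeta^\circ:=\frac{w_1+\rho w_2}{w_1+w_2}\,p^C .
\]
Let $\hat z^C$ be whichever of $\pi(\zeta^\circ)$ and $\rho p^C$ gives the smaller value of
$\Phi$, taking the first in case of a tie. This defines a Borel maximizer.

If $p^C$ and $\rho p^C$ both lie in $I$, then $\hat z^C=\zeta^\circ$. For fixed $(x,p)$, this
is the case once the effort bounds are wide enough. If in addition $x^C\le x_\infty$, we
recover the formula of \cite{AFS}:
\[
\hat z^C=\frac{\eta_P(\sigma^Cx^C)^2+1/\kappa_2}
{(\eta_A+\eta_P)(\sigma^Cx^C)^2+1/\kappa_2}\,p^C .
\]
For $x^C>x_\infty$, the expression displayed in \cite{AFS} has an additional term
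proportional to $\kappa_1$, which the computation above does not produce.

\end{document}
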